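# Limits of Primphormer: A Converse to Primal Representations for Deep Continuous Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Primphormer (He et al., 2025) evaluates attention through pooled sums, and it is universal when these sums may have any dimension. We study what is attainable when only $S$ numbers are pooled over all layers. Our results cover networks of any depth with continuous node-wise maps and no message-passing branch, without any bound on precision, weights or hidden width. Suppose such a network applies a fixed attention matrix to features in $[0,1]^N$ with uniform error below $\epsilon$. We prove that, after at most $102S^2$ nodes are deleted, an affine map with a diagonal-plus-rank-$S$ matrix has uniform error at most $\epsilon$. For feature-dependent kernel sums, we obtain upper and lower primal representations that enclose the target. As a consequence, on almost every graph, rank $o(\sqrt N)$ approximates normalized neighbor aggregation asymptotically no better than a constant output. For this task, arguments that use only a continuous bottleneck or a two-party split cannot exceed polylogarithmic bounds. If blocks of $b$ nodes are encoded jointly before pooling, the required rank stays polynomial for $b\le\frac13\log_2N$. At any fixed error, it drops to $O(\log N)$ when $b$ is a sufficiently large multiple of $\log N$.

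## 1. Introduction

Graph Transformers let every node interact with every other node, at a cost quadratic in the number $N$ of nodes. Many efficient variants avoid this cost by pooling. Each node contributes a short vector to a global sum and then reads the sum back. Linear attention (Choromanski et al., 2021) and virtual nodes (Cai et al., 2023) both work in this way.

Primphormer (He et al., 2025), which builds on Primal-Attention (Chen et al., 2023), derives such a design from kernel machines. The pair-wise attention sum is treated as a dual representation and replaced by a primal one. He et al. prove that the resulting network is a universal approximator and can simulate the 1-dimensional Weisfeiler-Lehman test (1-WL). These theorems do not limit the pooled dimension, although linear complexity requires it to stay small.

A low-rank attention matrix can be applied with a small pooled dimension. The converse is less clear. A deep network can encode features nonlinearly, choose each sum after seeing the previous ones, and decode nonlinearly. It might therefore apply matrices that have no good low-rank approximation. Section 4 shows that general continuous encoders can indeed be exponentially shorter than linear ones.

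The usual lower-bound methods do not settle the question. Topological methods show that universality needs a large pooled dimension by constructing a hard target (Wagstaff et al., 2022; Syed et al., 2026). Communication methods split the input between two parties and need finite precision or noise (Sanford et al., 2023; Bhattacharyya, 2026). We want to know how well a *given* attention map can be approximated.

**Our contributions.** We consider networks of any depth that have continuous node-wise maps and communicate only through $S$ pooled numbers. Errors are measured uniformly over a cube of features, as in the universality theorems of He et al.

- Every kernel sum that such a network approximates is enclosed, outside $102S^2$ nodes, between two primal representations with $S$ features (Theorem 3.1).
- For a fixed attention matrix and one scalar feature per node, the network can be replaced by an affine diagonal-plus-low-rank map of rank at most $205S^2$, with no loss in the optimal error (Theorem 3.2).
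- On a dense random graph, improving on a constant output by any fixed amount requires $S=\Omega(\sqrt N)$ (Theorem 4.1).
- If blocks of nodes are encoded jointly, the required rank on that graph falls from polynomial to logarithmic at block size $\Theta(\log N)$ (Theorems 4.1 and 4.2).

## 2. Methods

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\Omega=[0,1]^d$. An input is $X=(x_1,\dots,x_N)\in\Omega^N$. The graph is fixed, with adjacency matrix $A$ and degree matrix $D$. Weights and positional encodings may depend on the graph in any way, but not on $X$. The *uniform error* of a model is its largest absolute error over all nodes and all inputs.

### 2.1. Attention in the dual form

Our targets are kernel sums
$$
o_i(X)=\sum_{j=1}^N\kappa_{ij}(x_i,x_j),\qquad i\in[N], \tag{2.1}
$$
with continuous $\kappa_{ij}:\Omega^2\to\mathbb R$. This covers each coordinate of attention with a continuous entry-wise activation. Values, positional encodings and edge features can all be absorbed into $\kappa_{ij}$.

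An important case is $d=1$ and $\kappa_{ij}=K_{ij}x_j$, so that the target is $x\mapsto Kx$. Any attention layer, including softmax attention, has this form when its queries and keys are held fixed and one value channel varies.

### 2.2. Pooling networks

**Definition 2.1** (Pooling network). *A pooling network of total rank $S\ge1$ consists of continuous maps $\xi_j:\Omega\times\mathbb R^S\to\mathbb R^S$ and $\rho_j:\Omega\times\mathbb R^S\to\mathbb R$ for $j\in[N]$. The $l$-th coordinate of $\xi_j(x,\tau)$ may depend on $\tau$ only through $\tau_1,\dots,\tau_{l-1}$. The transcript $T(X)$ is the unique solution of*
$$
\tau=\sum_{j=1}^N\xi_j(x_j,\tau), \tag{2.2}
$$
*and node $i$ outputs $\rho_i(x_i,T(X))$.*

Thus the network computes $S$ scalar sums, each of which may depend on all earlier ones. We also allow finitely many outputs per node, each with its own readout and its own target of the form (2.1).

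Some regularity is necessary. With discontinuous maps, every node could write a quantized feature into its own digits of a single sum.

### 2.3. Primphormer as a pooling network

A Primphormer head computes $f_XW_e\phi_q(x_i)$ and $f_XW_r\phi_k(x_i)$, where
$$
f_X=F+BX\mathbf 1_N\mathbf 1_{N_s}^\top .
$$
Here $X$ holds the current embeddings. The other nodes affect node $i$ only through the sum $BX\mathbf 1_N\in\mathbb R^s$. By induction on the layers, a Primphormer with continuous feature maps is a pooling network whose total rank is the sum of $s$ over all heads and layers.

This includes the feature map $q/\max(\|q\|_2,\epsilon_0)$ with $\epsilon_0>0$. By compactness, it also includes $q/\|q\|_2$ whenever that map is defined on every input. As in the theorems of He et al., we consider the model without the message-passing branch used in their experiments.

Conversely, consider a pooling network whose $\xi_j$ do not depend on $\tau$. Use positional encodings that place the nodes in disjoint cubes, so that shared feed-forward layers can approximate the maps $\xi_j$ and $\rho_j$. The construction (C17)–(C22) of He et al. broadcasts the required sum with one head of rank $S$. Hence this network is a uniform limit of Primphormers of total rank $S$.

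## 3. Theoretical Results

This section states the two converse theorems. Their proofs are in Appendix A.

### 3.1. General kernels

A primal representation is an affine function of a sum $\sum_j\phi_j(x_j)$, with coefficients that depend on the querying node. The next theorem extracts such representations from an arbitrary deep network.

**Theorem 3.1** (Converse to the primal representation). *Suppose a pooling network of total rank $S$ approximates (2.1) with uniform error less than $\epsilon$. Let $\mu_1,\dots,\mu_N$ be any Borel probability measures on $\Omega$. Then there are a set $J\subseteq[N]$ with $|J|\le102S^2$ and continuous maps $\phi_j:\Omega\to\mathbb R^S$, $j\notin J$, with $\mathbb E_{\mu_j}\phi_j=0$ and the following property.*

*For $i\notin J$, put $R_i=[N]\setminus(J\cup\{i\})$ and $\Psi_i=\sum_{j\in R_i}\phi_j(x_j)$. There are continuous maps $a_i^\pm:\Omega\to\mathbb R^S$ and $\beta_i:\Omega\to\mathbb R$ such that every input satisfies*
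$$
\langle a_i^-(x_i),\Psi_i\rangle-\epsilon
\ \le\ \sum_{j\in R_i}\kappa_{ij}(x_i,x_j)-\beta_i(x_i)
\ \le\ \langle a_i^+(x_i),\Psi_i\rangle+\epsilon. \tag{3.1}
$$
*If the nodes have several outputs, the same $J$ and $\phi_j$ serve all of them.*

When $x_j\sim\mu_j$ for $j\in R_i$, the two bounds in (3.1) differ by $2\epsilon$ in expectation. Their midpoint therefore gives one primal representation whose mean absolute error is at most $\epsilon$ for every $x_i$.

**Idea of the proof.** We find one transcript and two small sets of nodes, which we call masks. By adjusting its features, each mask can cancel any moderate disturbance of that transcript. This lets us realize, on actual inputs, collisions that otherwise exist only for averages of inputs. The masks also change the target, possibly by a large amount. We use one mask to make these changes telescope along a sequence of collisions, and the other to hold the transcript in place. The telescoping is why no accuracy is lost.

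### 3.2. Fixed attention matrices

For the target $x\mapsto Kx$ on $[0,1]^N$, symmetry turns the two bounds into a single uniform approximation. Let $E_S(K)$ be the infimum of the uniform error over Primphormers of any depth with continuous feature maps and total rank at most $S$. Define
$$
\delta_k(K)=\inf_{\operatorname{rank}L\le k}\ \frac12\max_i\sum_{j\ne i}|K_{ij}-L_{ij}|. \tag{3.2}
$$
This is the optimal uniform error of an affine map whose matrix is diagonal plus rank at most $k$.

**Theorem 3.2** (Lossless linearization). *Let $K\in\mathbb R^{N\times N}$. Suppose a pooling network of total rank $S$ approximates $x\mapsto Kx$ on $[0,1]^N$ with uniform error less than $\epsilon$. Then there are a set $J$ with $|J|\le102S^2$ and vectors $a_i,g_j\in\mathbb R^S$ such that*
$$
\frac12\sum_{j\notin J\cup\{i\}}|K_{ij}-\langle a_i,g_j\rangle|\le\epsilon
\qquad\text{for all }i\notin J. \tag{3.3}
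$$
*Consequently, for every $K$ and every $S\ge1$,*
$$
\delta_{205S^2}(K)\ \le\ E_S(K)\ \le\ \delta_S(K). \tag{3.4}
$$

Outside $J$, both the rank and the error are preserved. The bound on $|J|$ does not depend on $N$, $K$ or $\epsilon$. In particular, a family of attention matrices can be applied to a prescribed accuracy with bounded total rank exactly when a diagonal plus a matrix of bounded rank achieves that accuracy. The same holds with polylogarithmic ranks.

## 4. Results on Dense Random Graphs

We now take the target to be $x\mapsto\hat Ax$ on $[0,1]^N$, where $\hat A=D^{-1/2}AD^{-1/2}$. The 1-WL simulation of He et al. uses the attention matrix $I-\hat A$; see their (C53). Their proof writes the node features into the weights. Here one set of weights must serve all features, so our bounds do not contradict their theorem.

Let the graph be drawn from $G(N,1/2)$. "With high probability" means with probability tending to one as $N\to\infty$. With high probability, the constant output $1/2$ has uniform error $1/2+o(1)$.

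**Grouped networks.** To measure the effect of local mixing, let $b$ divide $N$ and partition the nodes into blocks of size $b$. A *$b$-grouped network* is a pooling network whose tokens are the blocks. Each token has a feature in $[0,1]^b$ and produces the outputs of its $b$ nodes. Primphormer is covered by $b=1$.

**Theorem 4.1** (Lower bound). *Let $b=b(N)$ divide $N$, with $1\le b\le\frac13\log_2N$. With high probability, for every partition and every $S$, every $b$-grouped network of total rank $S$ has uniform error at least*
$$
\frac12-\frac{612\,S^2b}{N}-o(1)
$$
*for $x\mapsto\hat Ax$. In particular, $E_S(\hat A)=1/2+o(1)$ whenever $S=o(\sqrt N)$.*

The restriction on $b$ is sharp up to a constant factor. Beyond it, nonlinear encoding gives an exponential gain over linear maps.

**Theorem 4.2** (Larger blocks). *Each of the following holds with high probability.*

*(a) Let $b=b(N)$ divide $N$. Some $b$-grouped network of total rank $b+1$ approximates $x\mapsto\hat Ax$ with uniform error at most $5(\ln N/b)^{1/4}$. It pools once, and its outputs are linear functions of the pooled vector alone.*

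*(b) Let $m=o(N^2)$ and $k=o(N/\ln N)$. Every affine map with matrix $P+L$, where $P$ has at most $m$ nonzero entries and $\operatorname{rank}L\le k$, has uniform error at least $1/2-o(1)$.*

Part (a) concerns the pooled dimension only, since its encoders take quadratic time in total. Table 1 collects the bounds.

Table 1. Rank needed on $G(N,1/2)$ for a fixed uniform error $\epsilon\in(0,1/2)$.

| Model | Rank |
|---|---|
| Affine, sparse plus low rank | $\Omega(N/\log N)$ |
| Primphormer, any depth | $\Omega(\sqrt N)$ |
| Blocks of size $b\le\frac13\log_2N$, any depth | $\Omega(\sqrt{N/b})$ |
| Blocks of size $b=\Theta(\log N)$ with $b\ge625\epsilon^{-4}\ln N$ | $O(\log N)$ |

**Comparison with bottleneck arguments.** At any fixed error, Theorem 4.2(a) gives a continuous summary of $O(\log N)$ numbers from which all outputs can be recovered. An argument that uses only the continuity and dimension of the transcript therefore cannot give more than $O(\log N)$.

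Splitting the nodes between two parties does not help either. Each party can summarize its own features, with zeros in the other positions, and the two decoded outputs can be added. After rounding, this takes $O(\log^2N)$ bits. The bound $\Omega(\sqrt N)$ is exponentially stronger because its proof uses additivity over individual nodes.

## 5. Related Work

**Lower bounds for pooling.** Wagstaff et al. (2022) showed that universal Deep Sets on $N$ scalars need pooled dimension $N$. Syed et al. (2026) proved the bound $d(N-1)$ for $d$-dimensional features using the Borsuk-Ulam theorem, which also underlies the bounds of DeVore et al. (1989) for continuous encoders. Sanford et al. (2023) applied communication complexity to attention, and Bhattacharyya (2026) applied it to stacked Deep Sets with noisy sums. These methods give linear or nearly linear bounds on suitably chosen targets. Our bounds stop at order $\sqrt N$, but they apply to every attention matrix without loss in the error. They also apply to targets that have short continuous summaries.

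**Optimality of linear methods.** For linear functionals on symmetric convex sets, adaptivity and nonlinear decoding do not help when the measurements are linear (Bakhvalov, 1971). This is the closest classical result. Theorem 3.2 extends it, on the cube, to nonlinear additive measurements, at the price of squaring their number. Li et al. (2014) reduced turnstile streaming algorithms to linear sketches. Their argument uses finite memory and long sequences of updates, neither of which is available here.

**Sources of the techniques.** Convexification of separable sums goes back to Shapley and Folkman (Starr, 1969) and to Aubin and Ekeland (1976). Our shifted grids come from Kolmogorov (1957). Fixed-point and degree arguments that produce exact sums appear in design theory (Bondarenko et al., 2013; Kane, 2015). Shortening a few curves to control their influence is analogous to the reweighting of leverage scores by Cohen et al. (2015). The passage from matching moments to upper and lower approximations is a standard duality (Bazzi, 2009). Section 4 uses the sign-pattern counting of Alon et al. (1985) and the incoherent sketches of Nelson et al. (2014).

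## 6. Conclusion

For a fixed attention matrix acting on scalar features, depth and continuous nonlinearities can reduce the required rank at most to the order of its square root. On dense random graphs, this rules out any nontrivial uniform approximation of neighbor aggregation by a Primphormer of total rank $o(\sqrt N)$. Joint encoding of $\Theta(\log N)$ nodes removes the obstruction.

We do not know whether $S^2$ can be replaced by $O(S)$. For the random graph, the required rank is therefore located only between order $\sqrt N$ and $N$. For feature-dependent kernels, we prove the enclosure (3.1) and do not claim a single uniformly accurate primal representation. All our lower bounds concern worst-case features.

# Appendix

## A. Proofs of theoretical results

### A.1. Standard facts and two preliminary lemmas

We use the following known results.

- **Kakutani.** A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
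- **Brouwer.** Let $\Phi$ be a continuous map from a solid ellipsoid centered at $0\in\mathbb R^S$ to $\mathbb R^S$. If $\langle w,\Phi(w)\rangle\ge0$ on the boundary, then $\Phi$ has a zero.
- **Shapley-Folkman.** For sets $V_j\subseteq\mathbb R^m$, every point of $\sum_j\operatorname{conv}V_j$ can be written as $\sum_jv_j$ with $v_j\in\operatorname{conv}V_j$, and with $v_j\in V_j$ for all but at most $m$ indices.
- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $M\ge V$ polynomials of degree at most two in $V$ real variables has at most $(16eM/V)^V$ sign patterns in $\{-,0,+\}^M$.
- **McDiarmid.** If $Z$ is a function of $m$ independent variables and each variable can change it by at most $c$, then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(mc^2))$.

The transcript of a pooling network is continuous on a compact set, so it is bounded. Clipping each coordinate of $\tau$ to a sufficiently large interval inside $\xi_j$ and $\rho_j$ changes neither the transcript nor the outputs. We may therefore assume that these maps are bounded and uniformly continuous.

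**Lemma A.1** (Approximate transcripts). *For every $\eta>0$ there is $\theta>0$ such that*
$$
\Big\|\sum_j\xi_j(x_j,\tau)-\tau\Big\|_2\le2\theta
$$
*implies $|\rho_i(x_i,\tau)-\rho_i(x_i,T(X))|\le\eta$ for every readout.*

*Proof.* Otherwise there is a sequence of counterexamples $(X,\tau)$ with $\theta\to0$. It is bounded, so a subsequence converges and violates the conclusion for one fixed readout. The limit satisfies (2.2), hence $\tau=T(X)$ there. This contradicts the continuity of $T$ and of the readout. ∎

**Lemma A.2** (Continuous selection). *Let $\gamma_1,\dots,\gamma_n:[0,1]\to\mathbb R^S$ be continuous, and let $\zeta>0$. There are continuous maps $t_j:\mathbb R^S\to[0,1]$ such that, for every $w$, all but at most $S$ indices satisfy*
$$
\langle w,\gamma_j(t_j(w))\rangle\ge\max_t\langle w,\gamma_j(t)\rangle-\zeta .
$$

*Proof.* Choose $H>0$ with $\|\gamma_j\|_2\le H$ for all $j$, and put $\Delta=\zeta/(H\sqrt S)$. Let $W_j\subset\mathbb R$ be the open $\Delta/(3n)$-neighborhood of $\Delta(\mathbb Z+j/n)$. These $n$ sets are disjoint.

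The set $G_j=(\mathbb R\setminus W_j)^S$ is a locally finite union of disjoint closed cubes of side less than $\Delta$. On each cube, let $t_j$ be constant, equal to a maximizer for the center of the cube. The loss within that cube is at most $H\Delta\sqrt S=\zeta$. Extend $t_j$ to $\mathbb R^S$ by the Tietze theorem.

Each coordinate of $w$ belongs to at most one $W_j$. Hence $w\notin G_j$ for at most $S$ indices. ∎

### A.2. Construction of the masks

**Lemma A.3** (Two masks). *Fix a pooling network of total rank $S$, probability measures $\mu_j$ on $\Omega$, and $\theta>0$. There are $\tau\in\mathbb R^S$, a norm $\|\cdot\|_*$ on $\mathbb R^S$, continuous maps $\phi_j:\Omega\to\mathbb R^S$, and a set $J=J_1\sqcup J_2$ with $|J|\le102S^2$, such that:*

1. *Every input satisfies $\sum_j\phi_j(x_j)=\sum_j\xi_j(x_j,\tau)-\tau$.*
2. *For $j\notin J$, we have $\mathbb E_{\mu_j}\phi_j=0$ and $\|\phi_j(x)-\phi_j(0)\|_*\le1$ for all $x\in\Omega$.*
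3. *For $m\in\{1,2\}$ and $\|z\|_*\le18S$, there are features $(x_j)_{j\in J_m}$ with $\|\sum_{j\in J_m}\phi_j(x_j)-z\|_2\le\theta$.*

*Proof.* Put $r=1/(10\sqrt S)$ and $\lambda=4r\theta$.

**Step 1: a fixed point.** A *state* is a pair $(\tau,\Sigma)$, where $\tau\in\mathbb R^S$ and $\Sigma\succeq\lambda^2I$ is a symmetric matrix. For a given state, write
$$
\gamma_j(x)=\xi_j(x,\tau)-\xi_j(0,\tau),\qquad \|z\|_\Sigma=\|\Sigma^{-1/2}z\|_2 .
$$
Node $j$ has two kinds of options. Each option has a value consisting of a vector and a symmetric matrix.

- The option *free* is admissible if $\|\gamma_j(x)\|_\Sigma\le r$ for all $x\in\Omega$. Its value is $(\mathbb E_{\mu_j}\gamma_j,\,0)$.
- An *exit point* $p\in\Omega$ is admissible if $\|\gamma_j(tp)\|_\Sigma\le r$ for all $t\in[0,1]$, with equality at $t=1$. Its value is $(\tfrac12\gamma_j(p),\,\gamma_j(p)\gamma_j(p)^\top)$.

Let $V_j(\tau,\Sigma)$ be the set of values of admissible options. This set is nonempty. Indeed, if *free* is not admissible, then $\|\gamma_j\|_\Sigma$ exceeds $r$ somewhere on a segment starting at $0$, and the first point where it equals $r$ is an exit point.

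The space of options is compact, admissibility is a closed condition, and the values are continuous and uniformly bounded. So $V_j$ has a closed graph. By Carathéodory's theorem, $\operatorname{conv}V_j$ has one too. For large $H$, the correspondence
$$
(\tau,\Sigma)\ \mapsto\ \Big(\sum_j\xi_j(0,\tau),\ \lambda^2I\Big)+\sum_j\operatorname{conv}V_j(\tau,\Sigma)
$$
maps the compact convex set $\{\|\tau\|_2\le H,\ \lambda^2I\preceq\Sigma\preceq HI\}$ into itself. Kakutani's theorem gives a state and points $(c_j,Q_j)\in\operatorname{conv}V_j(\tau,\Sigma)$ with
$$
\tau=\sum_j\xi_j(0,\tau)+\sum_jc_j,\qquad \Sigma=\lambda^2I+\sum_jQ_j. \tag{A1}
$$
We fix this state from now on.

**Step 2: few nodes are not free.** The values lie in a space of dimension $S+S(S+1)/2\le2S^2$. By the Shapley-Folkman lemma, we may assume that $(c_j,Q_j)\in V_j$ for all but $2S^2$ nodes.

Put $\tilde Q_j=\Sigma^{-1/2}Q_j\Sigma^{-1/2}\succeq0$. Then
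$$
\operatorname{Tr}\tilde Q_j\le r^2,\qquad \sum_j\operatorname{Tr}\tilde Q_j\le S. \tag{A2}
$$
The first bound is an equality when $(c_j,Q_j)$ is the value of an exit point. There are thus at most $S/r^2=100S^2$ such nodes.

Let $J$ consist of these nodes and the at most $2S^2$ exceptional ones. For every $j\notin J$, the option *free* is admissible and $(c_j,Q_j)$ is its value. Define
$$
\phi_j=\gamma_j-c_j,\qquad \|z\|_*=\|z\|_\Sigma/r .
$$
Property 1 follows from (A1), and property 2 from the definition of *free*.

**Step 3: splitting $J$.** For independent uniform signs $\sigma_j$, (A2) gives
$$
\mathbb E\Big\|\sum_{j\in J}\sigma_j\tilde Q_j\Big\|_F^2
=\sum_{j\in J}\|\tilde Q_j\|_F^2
\le\sum_{j\in J}(\operatorname{Tr}\tilde Q_j)^2\le r^2S=\frac1{100}.
$$
Choose signs for which the Frobenius norm is at most $1/10$, and let $J_1,J_2$ be the two sign classes.

Let $\mathcal E=\{w:w^\top\Sigma w\le1\}$. Since $\sum_{j\in J}Q_j=\Sigma-\lambda^2I$, every $w\in\partial\mathcal E$ satisfies
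$$
\sum_{j\in J_m}w^\top Q_jw+\frac{\lambda^2}2\|w\|_2^2\ \ge\ \frac12\Big(1-\frac1{10}\Big)=\frac9{20},
\qquad m=1,2. \tag{A3}
$$

**Step 4: each mask covers a ball.** For $j\in J$, write $(c_j,Q_j)$ as a finite convex combination of values of admissible options. If *free* occurs, also write $\mathbb E_{\mu_j}\gamma_j$ as a finite convex combination of vectors $\gamma_j(p)$.

Let $P_j\subseteq\Omega$ be the union of the segments from $0$ to these points $p$ and to the exit points used. It is the image of a continuous path, and $\|\gamma_j\|_\Sigma\le r$ on it. Hence $|\langle w,\gamma_j\rangle|\le r$ on $P_j$ for $w\in\mathcal E$.

Put $h_j(w)=\max_{x\in P_j}\langle w,\gamma_j(x)\rangle$. For an exit point $p$ that was used, $w\in\mathcal E$ and $u=\langle w,\gamma_j(p)\rangle$, we have
$$
h_j(w)\ge\max(0,u)=\frac u2+\frac{|u|}2\ge\frac u2+\frac{u^2}{2r}.
$$
If *free* was used, then also $h_j(w)\ge\langle w,\mathbb E_{\mu_j}\gamma_j\rangle$. Averaging over the options gives
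$$
h_j(w)\ge\langle w,c_j\rangle+\frac1{2r}w^\top Q_jw,\qquad w\in\mathcal E. \tag{A4}
$$

Fix $m$. Apply Lemma A.2 with $\zeta=Sr/N$ to the curves obtained by composing $\gamma_j$ with a path onto $P_j$, for $j\in J_m$. This gives continuous maps $x_j:\mathcal E\to P_j$. Relative to $h_j(w)$, at most $S$ nodes lose up to $2r$ each, and the others lose at most $Sr$ in total. Define
$$
\Phi(w)=\sum_{j\in J_m}\phi_j(x_j(w))+\frac{\lambda^2}{4r}\,w .
$$
By (A3), (A4) and $1/r=100Sr$, every $w\in\partial\mathcal E$ satisfies
$$
\langle w,\Phi(w)\rangle\ge\frac9{40r}-3Sr=19.5\,Sr .
$$

If $\|z\|_*\le18S$, then $\langle w,z\rangle\le18Sr$ on $\mathcal E$. Brouwer's theorem, applied to $\Phi-z$, gives $w\in\mathcal E$ with $\Phi(w)=z$. Finally, $\|w\|_2\le1/\lambda$, so the last term of $\Phi(w)$ has Euclidean norm at most $\lambda/(4r)=\theta$. This proves property 3. ∎

### A.3. Proof details of Theorem 3.1

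*Proof.* Let $\epsilon_0<\epsilon$ be the error of the network, and put $\eta=(\epsilon-\epsilon_0)/3$. Take $\theta$ from Lemma A.1 and apply Lemma A.3.

Fix $i\notin J$, one of its outputs, and its feature $x_i$. Write $R=R_i$, which we may assume is nonempty. For $x\in\Omega^R$, let
$$
\Psi(x)=\sum_{j\in R}\phi_j(x_j),\qquad f(x)=\sum_{j\in R}\kappa_{ij}(x_i,x_j).
$$
The set $C=\operatorname{conv}\{(\Psi(x),f(x)):x\in\Omega^R\}\subset\mathbb R^{S+1}$ is compact. Since the $\phi_j$ have mean zero, $\{y:(0,y)\in C\}$ is a nonempty interval $[y^-,y^+]$. The main task is to show that
$$
y^+-y^-\le2(\epsilon_0+\eta). \tag{A5}
$$

**Step 1: replacing averages by sequences.** We claim that for each $(0,y)\in C$ there are $x^1,x^2,\ldots\in\Omega^R$ with
$$
\Big\|\sum_{l\le k}\Psi(x^l)\Big\|_*\le8S\quad\text{for all }k,
\qquad \frac1k\sum_{l\le k}f(x^l)\to y. \tag{A6}
$$
Write $(0,y)$ as a finite sum
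$$
(0,y)=\sum_{j\in R}\sum_p\pi_{j,p}\,\big(\phi_j(p),\kappa_{ij}(x_i,p)\big),
\qquad \pi_{j,p}\ge0,\quad\sum_p\pi_{j,p}=1 .
$$
These are $|R|+S+1$ linear equations in the weights. A basic feasible solution therefore has at most $|R|+S+1$ positive weights, which we call atoms. Every node has at least one atom, so the nodes with more than one have at most $2(S+1)$ atoms in total.

Let $n_{j,p}(k)$ count how often node $j$ has used $p$ in the first $k$ steps. At step $k$, let it use an atom with $n_{j,p}(k-1)<k\pi_{j,p}$. Such an atom exists because the counts sum to $k-1$.

The discrepancies $e_{j,p}=n_{j,p}(k)-k\pi_{j,p}$ are always less than one. They sum to zero for each node, and they vanish for nodes with one atom. Thus $\sum_{j,p}|e_{j,p}|\le4(S+1)\le8S$. Moreover,
$$
\sum_{l\le k}\Psi(x^l)=\sum_{j,p}e_{j,p}\big(\phi_j(p)-\phi_j(0)\big).
$$
Property 2 now gives the first part of (A6). The second follows because the discrepancies are bounded.

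**Step 2: a sequence of collisions.** Let $x^{+,k}$ and $x^{-,k}$ be such sequences for $y^+$ and $y^-$. Put
$$
u_k^\pm=\sum_{l\le k}\Psi(x^{\pm,l}),\qquad z_k=u_k^--u_k^+,
$$
with $u_0^\pm=0$. Then $\|z_k\|_*\le16S$, and
$$
\Psi(x^{+,k})+z_k=\Psi(x^{-,k})+z_{k-1}=u_k^--u_{k-1}^+ . \tag{A7}
$$
Property 2 implies $\|\phi_i(x_i)\|_*\le2$. Hence
$$
v_k=-(u_k^--u_{k-1}^+)-\phi_i(x_i)
$$
satisfies $\|v_k\|_*\le18S$.

For each $z$ with $\|z\|_*\le18S$, fix features $M_m(z)$ on $J_m$ as in property 3. Define two full inputs by listing their features on $\{i\}$, $R$, $J_1$ and $J_2$:
$$
\begin{aligned}
X^{+,k}&=\big(x_i,\ x^{+,k},\ M_1(z_k),\ M_2(v_k)\big),\\
X^{-,k}&=\big(x_i,\ x^{-,k},\ M_1(z_{k-1}),\ M_2(v_k)\big).
\end{aligned}
$$
By (A7) and properties 1 and 3, both inputs satisfy the hypothesis of Lemma A.1 with the same $\tau$. Therefore both $o_i(X^{+,k})$ and $o_i(X^{-,k})$ lie within $\epsilon_0+\eta$ of $\rho_i(x_i,\tau)$.

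**Step 3: telescoping.** Let $F(z)=\sum_{j\in J_1}\kappa_{ij}(x_i,M_1(z)_j)$, which is a bounded function. The contributions of node $i$ and of $J_2$ are the same in both inputs. Hence
$$
f(x^{+,k})-f(x^{-,k})+F(z_k)-F(z_{k-1})\le2(\epsilon_0+\eta).
$$
Average over $k=1,\dots,n$ and let $n\to\infty$. The terms involving $F$ telescope and their average tends to zero. By (A6), we obtain (A5).

**Step 4: separation.** Put $\beta=(y^++y^-)/2$ and $\epsilon_1=\epsilon_0+2\eta$. By (A5), the point $(0,\beta+\epsilon_1)$ is not in $C$. So there is $(\alpha,t)\in\mathbb R^{S+1}$ with
$$
\langle\alpha,\psi\rangle+ty<t(\beta+\epsilon_1)\qquad\text{for all }(\psi,y)\in C .
$$
Since $(0,\beta)\in C$, we have $t>0$. Dividing by $t$ gives $f-\beta\le\langle a^+,\Psi\rangle+\epsilon_1$ with $a^+=-\alpha/t$. Separating $(0,\beta-\epsilon_1)$ in the same way gives $a^-$.

By uniform continuity of the kernels, these coefficients satisfy (3.1) with $\epsilon=\epsilon_1+\eta$ throughout a neighborhood of $x_i$. The inequalities are linear in $(a^+,a^-,\beta)$. A finite partition of unity on $\Omega$ therefore gives continuous coefficients. ∎

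### A.4. Proof details of Theorem 3.2

*Proof.* Apply Theorem 3.1 with each $\mu_j$ uniform on $\{0,1\}$. Then $\phi_j(x)=(x-\frac12)g_j$ for $x\in\{0,1\}$, where $g_j=\phi_j(1)-\phi_j(0)$.

Fix $i\notin J$, take $x_i=0$, and put $\bar f=\frac12\sum_{j\in R_i}K_{ij}$. Optimizing each inequality in (3.1) over Boolean features gives
$$
\begin{aligned}
\tfrac12\sum_{j\in R_i}|K_{ij}-\langle a_i^+,g_j\rangle|&\le\epsilon+\beta_i-\bar f,\\
\tfrac12\sum_{j\in R_i}|K_{ij}-\langle a_i^-,g_j\rangle|&\le\epsilon-\beta_i+\bar f .
\end{aligned}
$$
By the triangle inequality, $a_i=(a_i^++a_i^-)/2$ satisfies (3.3).

Let $L$ agree with $K$ in all rows and columns indexed by $J$, and let $L_{ij}=\langle a_i,g_j\rangle$ elsewhere. Its rank is at most $S+2|J|\le205S^2$, so $\delta_{205S^2}(K)\le\epsilon$. Letting $\epsilon$ decrease to $E_S(K)$ proves the left inequality in (3.4).

For the right inequality, factor any $L$ of rank at most $S$ as $L_{ij}=\langle a_i,g_j\rangle$. Pool $\tau=\sum_jg_jx_j$, and let node $i$ output
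$$
\langle a_i,\tau\rangle+(K_{ii}-L_{ii})x_i+\frac12\sum_{j\ne i}(K_{ij}-L_{ij}).
$$
The uniform error is $\frac12\max_i\sum_{j\ne i}|K_{ij}-L_{ij}|$. By Section 2.3, this map is a uniform limit of Primphormers of total rank $S$. ∎

### A.5. Proof details of Theorem 4.1

With high probability, all degrees are $N/2+O(\sqrt{N\ln N})$. In that event,
$$
\max_i\sum_j|\hat A_{ij}-2A_{ij}/N|=O\big(\sqrt{\ln N/N}\big). \tag{A8}
$$

Let $n=N/b$. For a node $i$ and a block $g$, write $A_{i,g}\in\{0,1\}^b$ for the corresponding part of row $i$.

Consider *parameters* consisting of vectors $a_i^\pm\in\mathbb R^S$ and maps $\phi_g:\{0,1\}^b\to\mathbb R^S$ of mean zero under the uniform distribution. For $\alpha\in\{0,1\}^b$, define
$$
c_{i,g}(\alpha)=\max_{x,x'\in\{0,1\}^b}\Big\{\frac{\langle\alpha,x-x'\rangle}b-\langle a_i^+,\phi_g(x)\rangle+\langle a_i^-,\phi_g(x')\rangle\Big\},
$$
and put $\bar c_{i,g}=\min(3,c_{i,g})$.

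**Lemma A.4.** *Suppose $b^22^bS\ln N=o(N)$. With high probability, all partitions into blocks of size $b$ and all parameters satisfy*
$$
\sum_i\sum_{g\not\ni i}\bar c_{i,g}(A_{i,g})\ge\Big(\frac12-o(1)\Big)Nn .
$$

*Proof.* First fix the partition and the parameters. Averaging over uniform $x=x'$ shows that $c_{i,g}\ge0$. We claim that $\mathbb E_\alpha\bar c_{i,g}(\alpha)\ge1/2$ for uniform $\alpha$.

Let $H$ be the maximum defining $c_{i,g}$ with its first term removed. Then $|c_{i,g}(\alpha)-H|\le1$ for all $\alpha$. If $H>2$, then $\bar c_{i,g}\ge1$ everywhere. If $H\le2$, then $\bar c_{i,g}=c_{i,g}$, and we choose $x=\alpha$ and $x'=\mathbf 1-\alpha$. The first term has mean $1/2$ and the other two have mean zero. This proves the claim.

Fix $\eta>0$ and round every $\bar c_{i,g}(\alpha)$ down to a multiple of $\eta$. This gives a table indexed by $(i,g,\alpha)$. The table is determined by comparing each expression in braces with the multiples of $\eta$ in $[0,3]$.

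These comparisons are signs of $N^{O(1)}$ polynomials of degree at most two, since $2^b\le N$. The number of variables is $2NS+n2^bS\le2N2^bS$. By the sign-pattern bound, after repeating polynomials if necessary, the number of tables is at most
$$
\exp\big(O(N2^bS\ln N)\big)=\exp\big(o(N^2/b^2)\big).
$$
This estimate also absorbs the at most $N^N$ partitions.

For a fixed table, let $Z$ be the sum of its entries at $(i,g,A_{i,g})$ over all $i$ and $g\not\ni i$. Then $\mathbb EZ\ge(\frac12-\eta)N(n-1)$. The variable $Z$ depends on $\binom n2$ independent bipartite graphs, one for each pair of blocks. Each of them affects $2b$ terms, so it can change $Z$ by at most $6b$. McDiarmid's inequality gives
$$
\Pr(Z\le\mathbb EZ-\eta Nn)\le\exp\big(-\eta^2N^2/(9b^2)\big).
$$
Take a union bound over the tables, and then let $\eta$ tend to zero sufficiently slowly. ∎

*Proof of Theorem 4.1.* The bound is trivial for $S>\sqrt N$. Since $2^b\le N^{1/3}$, Lemma A.4 applies with $\lfloor\sqrt N\rfloor$ in place of $S$. Padding with zeros covers all smaller ranks at once.

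Let a $b$-grouped network have error $\epsilon_0$ for $\hat A$. By (A8), its error for $2A/N$ is less than some $\epsilon=\epsilon_0+o(1)$. Each output of this target is a kernel sum with terms $\frac2N\langle A_{i,g},x_g\rangle$.

Apply Theorem 3.1 to the $n$ blocks, with each $\mu_g$ uniform on $\{0,1\}^b$. Consider a node $i$ whose block is outside $J$, and set the features of that block to zero. Combine the upper inequality of (3.1) at one Boolean input with the lower inequality at another. Multiply by $n/2$, absorb this factor into $a_i^\pm$, and maximize block by block. This gives
$$
\sum_{g\notin J,\ g\not\ni i}c_{i,g}(A_{i,g})\le\epsilon n .
$$

Set all remaining parameters to zero. At most $2|J|N$ pairs $(i,g)$ have $g$ or the block of $i$ in $J$, and each contributes at most $3$ to the sum in Lemma A.4. Therefore
$$
\Big(\frac12-o(1)\Big)Nn\le\epsilon Nn+6|J|N\le\epsilon Nn+612S^2N .
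$$
Dividing by $Nn$ proves the lower bound. The constant output gives the matching upper bound when $b=1$ and $S=o(\sqrt N)$. ∎

### A.6. Proof details of Theorem 4.2

*Proof of (a).* Use consecutive blocks, numbered $1,\dots,n$. Put $M=2A-\mathbf 1\mathbf 1^\top$ and $t=(36\ln N/b)^{1/4}$. The vectors $u_{i,g}=M_{i,g}/\sqrt b$ have unit length.

For $i\ne i'$, the products $M_{ij}M_{i'j}$ with $j\notin\{i,i'\}$ are independent uniform signs. By Hoeffding's inequality and a union bound over at most $N^3$ triples, with high probability
$$
|\langle u_{i,g},u_{i',g}\rangle|\le\frac{2+\sqrt{8b\ln N}}b\le\frac{t^2}2
\qquad\text{for all }g\text{ and }i\ne i'. \tag{A9}
$$

Let $y_{i,g}=\langle u_{i,g},x_g/\sqrt b\rangle$, and let $\bar x$ be the mean of all $N$ features. Then
$$
\frac2N(Ax)_i=\bar x+\frac1n\sum_gy_{i,g}.
$$
For a block $g$, put $I=\{i:|y_{i,g}|>t\}$ and $Y=\sum_{i\in I}|y_{i,g}|$, so that $|I|\le Y/t$. Since $\|x_g/\sqrt b\|_2\le1$, the Cauchy-Schwarz inequality and (A9) give
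$$
Y^2\le\Big\|\sum_{i\in I}\operatorname{sign}(y_{i,g})u_{i,g}\Big\|_2^2
\le|I|+\frac{t^2|I|^2}2\le\frac Yt+\frac{Y^2}2 .
$$
Hence $Y\le2/t$.

Define $z_{i,g}=\operatorname{sign}(y_{i,g})\max(|y_{i,g}|-t,0)$, a continuous function of $x_g$. It satisfies $|z_{i,g}-y_{i,g}|\le t$ and $\sum_i|z_{i,g}|\le2/t$.

The network pools $\bar x$ together with
$$
p=\frac1n\sum_g\sum_{i'}z_{i',g}\,u_{i',1}\in\mathbb R^b,
$$
and node $i$ outputs $\bar x+\langle u_{i,1},p\rangle$. Thresholding contributes an error of at most $t$. By (A9), the terms with $i'\ne i$ contribute at most $(t^2/2)(2/t)=t$.

The error for $2A/N$ is thus at most $2t<4.9(\ln N/b)^{1/4}$. Since $b\le N$, adding (A8) keeps the error for $\hat A$ below $5(\ln N/b)^{1/4}$ for large $N$. ∎

*Proof of (b).* Write $\frac N2L_{ij}=\langle a_i,g_j\rangle$ with vectors in $\mathbb R^S$, where $S=\max(k,1)$. Apply Lemma A.4 with $b=1$, $a_i^\pm=a_i$ and $\phi_j(x)=(x-\frac12)g_j$. In this case
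$$
c_{i,j}(A_{ij})=\Big|A_{ij}-\frac N2L_{ij}\Big| .
$$
Discarding the positions where $P_{ij}\ne0$ lowers the truncated sum by at most $3m=o(N^2)$. Consequently,
$$
\sum_{i,j}\Big|\frac2NA_{ij}-P_{ij}-L_{ij}\Big|\ge(1-o(1))N .
$$
Some row of this residual has $\ell_1$-norm at least $1-o(1)$. On the cube, the uniform error of that row is at least half its $\ell_1$-norm, whatever the bias. Combining this with (A8) completes the proof. ∎
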